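# The optimal trade-off between value queries and approximation ratio under $k$-extendible system constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shin and Tsourdos maximize a submodular function over a $k$-extendible system on $n$ elements by running a threshold greedy algorithm on a random sample. Their expected approximation ratio and their number of value queries both scale linearly with the sampling probability. This paper determines how far that trade-off can be improved. For $10^4/n\le p\le 1/k$, an expected ratio of $p$ requires at least $kp^2n/700-2$ expected value queries, even for additive objectives and with up to $2^{pn/101}/n$ independence queries. Conversely, for $n^{-1/7}\le p\le 10^{-5}/k$, we achieve expected ratio $p$ for all normalized non-negative submodular functions with $O(kp^2n)$ value queries and polynomially many independence queries in expectation. The algorithm may evaluate infeasible sets. In this range, and in the worst case over the rank, the value-query complexity is therefore $\Theta(kp^2n)$. It is quadratic in $p$ and contains no logarithmic factor.

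## I. Introduction

In constrained submodular maximization, evaluating the objective is often much more expensive than checking feasibility. Algorithms are therefore compared by their number of value queries. When the ground set is too large to evaluate every element once, one needs to know which approximation ratio a smaller budget can buy.

This paper studies that question for $k$-extendible systems [2], which include cardinality constraints, matroids and intersections of $k$ matroids. Let $n$ be the size of the ground set and $r$ the rank, that is, the largest size of a feasible set. Earlier results can be grouped by constraint.

- *Cardinality constraint:* Kuhnle [5] evaluates blocks of $g$ elements and obtains ratio $1/(4g)-\epsilon$ for monotone functions with $\lceil n/g\rceil+g$ queries. A constant ratio needs $\Omega(n/r)$ queries [5], [6], and $\Omega(n/\log n)$ queries at a suitable linear rank [6]. Peng and Rubinstein [7] strengthened these bounds to $\tilde\Omega(n)$, including for additive functions.

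- *Matroid constraint:* Buchbinder, Feldman and Schwartz [8] showed that value queries can be saved by making more independence queries. Terao [9] recently obtained ratio $1-1/e-\epsilon$ for monotone functions with nearly linearly many queries of both kinds.

- *$k$-extendible system constraint:* Sample Greedy, due to Feldman, Harshaw and Karbasi [3], achieves ratio $1/(k+1)$ for monotone functions and $k/(k+1)^2$ in general. The same paper rules out ratio $1/k+\epsilon$ in polynomial time. Li, Shin and Tsourdos [1] combined sampling with the decreasing thresholds of [4]. Their algorithm, SDTGA, takes any sampling probability $p\le 1/(k+1)$ and makes $O(\frac{pn}{\epsilon}\ln\frac r\epsilon)$ expected value queries. Its ratios are $p-\epsilon$ and $p(1-p)-\epsilon$, respectively. The loss in their Lemma 3 is multiplicative, so a constant $\epsilon$ gives ratio $\Omega(p)$ with $O(pn\log r)$ queries.

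The free parameter of SDTGA raises the question of whether ratio $p$ really costs $pn$ queries. For independence queries it does, since there may be only one feasible singleton. For value queries it does if the ratio must hold with constant probability [5, Theorem 4]. The guarantee of [1], however, concerns value queries and the *expected* ratio.

For that guarantee we show that the answer is $kp^2n$, in the ranges stated in Table I. At $p=\Theta(1/k)$, the lower bound shows that SDTGA with constant $\epsilon$ can be improved by at most its logarithmic factor. At $k=1$ and constant $p$, it gives $\Omega(n)$ for additive functions at a linear rank, without the logarithmic losses of [6], [7]. For $n^{-1/7}\le p\le10^{-5}/k$, our algorithm attains the lower bound up to an absolute constant. It saves a factor of order $(\log r)/(kp)$ in value queries over SDTGA, although it does not save running time.

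**Table I. Expected ratios and expected numbers of value queries**

| Result | Ratio | Value queries | Conditions |
|---|---|---|---|
| Sample Greedy [3] | $k/(k+1)^2$ | $O(n+nr/k)$ | |
| SDTGA [1] | $\Omega(p)$ | $O(pn\log r)$ | $p\le 1/(k+1)$ |
| Lower bound [7] | constant | $\tilde\Omega(n)$ | cardinality constraint |
| **Theorem 1** | $p$ | at least $kp^2n/700-2$ | $10^4/n\le p\le 1/k$; at most $2^{pn/101}/n$ independence queries |
| **Theorem 2** | $p$ | $O(kp^2n)$ | $n^{-1/7}\le p\le 10^{-5}/k$; $O(n^3)$ independence queries |

Counting the bits in each oracle answer would lose a logarithm in the lower bound. We use continuous weights and count the dimensions of the posterior polytope instead, of which each query removes at most one. The comparison of inputs that differ in one support element is familiar from adaptive sensing [10]. The hidden constraint is a version of the construction in [3].

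The algorithm borrows sampling from [1], [3], thresholds from [4], block evaluation from [5] and random feasible sequences from [13]. Its main new step is a preliminary search with $o(n)$ value queries, after which a typical block is tested at only a constant number of thresholds.

## II. Preliminaries

Let $\mathcal N$ be the ground set. We write $S+u=S\cup\{u\}$, $S-u=S\setminus\{u\}$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Definition 1 (Submodularity and marginal gain).** A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. The *marginal gain* of $X$ at $S$ is $f(X|S)=f(S\cup X)-f(S)$.

As in [1], all objectives are non-negative and satisfy $f(\emptyset)=0$. Hence both $f(X\cup Y)$ and $f(X\cap Y)$ are at most $f(X)+f(Y)$. An *additive* objective has the form $w(S)=\sum_{u\in S}w_u$ with $w\ge0$.

**Definition 2 ($k$-extendible system [2]).** A non-empty family $\mathcal I\subseteq2^{\mathcal N}$ that is closed under taking subsets is *$k$-extendible* if the following holds. Whenever $X\subseteq Y\in\mathcal I$, $u\notin X$ and $X+u\in\mathcal I$, there is $Z\subseteq Y\setminus X$ with $|Z|\le k$ and $(Y\setminus Z)+u\in\mathcal I$.

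Members of $\mathcal I$ are called *independent*, and $OPT$ is an independent set of maximum value. For $S\in\mathcal I$, the set of addable elements is
$$A(S)=\{u\notin S:S+u\in\mathcal I\}.$$

**Definition 3 (Oracle model).** A *value query* returns the exact real number $f(X)$ for any $X\subseteq\mathcal N$. An *independence query* tells whether $X\in\mathcal I$. An algorithm knows $n$, $k$ and possibly an upper bound on the rank. Its decisions are Borel functions of its random seed and the answers, and it must output an independent set. It has *ratio $p$* if its expected value is at least $p f(OPT)$ on every instance. Query bounds refer to the expectation on the worst instance.

**Claim 1 ([11, Lemma 2.2]).** Let $h$ be non-negative and submodular, not necessarily normalized. If a random set $Y$ contains each element with probability at most $\pi$, then $\mathbb E[h(Y)]\ge(1-\pi)h(\emptyset)$.

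**Claim 2.** For such a set $Y$ and any fixed $Z$, we have $\mathbb E[f(Y|Z)^-]\le\pi f(Z)$. In particular, $\sum_u f(u|Z)^-\le f(Z)$.

*Proof.* Apply Claim 1 to $h(X)=f(Z\cup X)$ and to the set that equals $Y$ when $f(Y|Z)<0$ and is empty otherwise. For the second statement, take a uniformly random singleton. ∎

**Claim 3.** For $S,O\in\mathcal I$ there is $Q\subseteq O$ with $|O\setminus Q|\le k|S|$ such that $|Q\setminus A(S\cup P)|\le k|P|$ whenever $S\cup P\in\mathcal I$. In particular, $|O\setminus A(S)|\le k|S|$.

*Proof.* Suppose that $X$ and $Q$ are disjoint with independent union, and that $u\in A(X)$. After at most $k$ deletions from $Q$, the same holds for $X+u$ and $Q$: delete $u$ if it lies in $Q$, and use Definition 2 otherwise. Start from $X=\emptyset$ and $Q=O$, and insert the elements of $S$ to obtain $Q$. Inserting the elements of $P\setminus S$ then deletes at most $k|P|$ more, and the remaining ones are addable. ∎

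**Claim 4 (Mecke equation [12, Theorem 4.1]).** If $\Pi$ is a Poisson process with finite intensity measure $\Lambda$ and $h\ge0$ is measurable, then
$$\mathbb E\sum_{G\in\Pi}h(G,\Pi)=\int\mathbb E[h(G,\Pi+G)]\,\Lambda(dG).$$

## III. Lower Bound and Analysis

This section describes a distribution of instances and bounds the value that an algorithm can obtain on it.

### A. Construction

Let $10^4/n\le p\le1/k$, and set
$$m=\lfloor pn/100\rfloor,\qquad \beta=8km/n.$$
Then $m\ge100$, $m\ge pn/101$ and $\beta\le0.08\,kp\le0.08$.

Put each element into a set $W$ independently with probability $\beta$. Elements of $W$ receive independent exponential weights of mean 1, and all other elements receive weight 0. The objective is the additive function $w$.

Put each element of $W$ into a hidden set $H$ independently with probability $1/8$. Define
$$\phi(x)=\min\Big\{x,\ m+\frac{x-m}{k}\Big\},\qquad \mathcal I_H=\{S:\ |S\setminus H|+\phi(|S\cap H|)\le2m\}.$$
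The system $\mathcal I_H$ has rank at most $(k+1)m$. It contains the uniform matroid $\mathcal U=\{S:|S|\le2m\}$, and equals it when $k=1$.

### B. Analysis

**Theorem 1.** *Let $10^4/n\le p\le1/k$. Suppose that an algorithm has ratio $p$ for additive objectives over $k$-extendible systems on $n$ elements, and makes at most $2^{pn/101}/n$ expected independence queries. Then it needs at least $kp^2n/700-2$ expected value queries in the worst case.*

We first check the properties of the constraint.

**Lemma 1.** *The system $\mathcal I_H$ is $k$-extendible, and $\mathbb E[w(OPT)]\ge0.95\,km$. Conditional on $w$, any fixed set lies in $\mathcal I_H\setminus\mathcal U$ with probability at most $2^{-m}$.*

*Proof.* Adding an element raises $|S\setminus H|+\phi(|S\cap H|)$ by an amount in $[1/k,1]$. In Definition 2 we may therefore let $Z$ be any $k$ elements of $Y\setminus X$, or all of $Y\setminus X$ if there are fewer.

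Every subset of $H$ with at most $km$ elements is independent. The size of $H$ is binomial with mean $km\ge100$. Given $H$, each weight in $H$ has mean 1. Thus
$$\mathbb E[w(OPT)]\ge\mathbb E\min(|H|,km)=km-\tfrac12\mathbb E\big||H|-km\big|\ge km-\tfrac12\sqrt{km}\ge0.95\,km.$$

If $S\in\mathcal I_H$ and $|S|>2m$, then $|S\cap H|>m$, and so $|S\setminus H|<m$. At least $m$ of the first $2m$ elements of $S$ then lie in $H$. Given $w$, this has probability at most $\binom{2m}{m}8^{-m}\le2^{-m}$. ∎

The next lemma combines two classical facts: log-concavity of marginals, and the decomposition of a polytope into pyramids over its facets.

**Lemma 2.** *Let $P=\{x\in\mathbb R^W_{\ge0}:Mx=y\}$ be bounded and contain a point whose coordinates are all positive. Let $x$ be uniform on $P$, and set*
$$\mu_i=\mathbb E[x_i],\qquad\lambda_i=\lim_{t\downarrow0}\frac{\Pr[x_i<t]}t .$$
*The limits exist and are finite. Moreover, $\mu_i\lambda_i\le1$ for every $i$, and $\sum_{i\in W}\mu_i\lambda_i\ge|W|-\operatorname{rank}M$.*

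*Proof.* Let $F_i(t)=\Pr[x_i\ge t]$. By the Brunn–Minkowski inequality, $-\ln F_i$ is convex. It is non-negative, vanishes at 0 and is finite near 0. Hence $-\ln F_i(t)/t$ decreases to a finite limit as $t\downarrow0$, and this limit is $\lambda_i$. It follows that $F_i(t)\le e^{-\lambda_it}$, and integration gives $\mu_i\lambda_i\le1$.

The polytope has dimension $D=|W|-\operatorname{rank}M$. For $0<t<1$,
$$\{x\in P:\ x_i\ge t\mu_i\text{ for all }i\}=t\mu+(1-t)P.$$
A union bound gives $1-(1-t)^D\le\sum_i\Pr[x_i<t\mu_i]$. Divide by $t$ and let $t\downarrow0$. ∎

We now show that each value query contributes only a constant to the expected weight of the output.

**Lemma 3.** *Suppose that a procedure adaptively queries sums $w(X)$ of the random weights above, makes at most $q<\infty$ queries in expectation, and outputs a set $S$ with $|S|\le s$. Then*
$$\mathbb E[w(S)]\le\frac{2\beta}{1-\beta}\,s+4(q+1).$$

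*Proof.* By averaging over the seed, we may assume that the procedure is deterministic. Let it start with the additional query $\mathcal N$.

The *record* of a run is the pair $\omega=(M,S)$, where the rows of $M$ are the incidence vectors of the queries in order. There are countably many records. For each record there is a Borel set $\mathcal B_\omega$ of answer vectors such that $w$ produces $\omega$ exactly when $Mw\in\mathcal B_\omega$.

Write $\Pr_W$ and $\mathbb E_W$ for conditioning on the support $W$. Let $q_W$ be the conditional expected number of original queries. Given $W$, the record and the answers $y$, the vector $w$ has the law of the prior conditioned on $Mw=y$. This is the uniform law on $P=\{x\in\mathbb R_{\ge0}^W:Mx=y\}$, because the first query makes the density $e^{-x(\mathcal N)}$ constant on $P$. Almost surely Lemma 2 applies, and it defines random variables $\mu_i,\lambda_i$ for $i\in W$.

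We claim that for every record $\omega$ and every $i\in W$,
$$\mathbb E_W[\lambda_i\mathbf 1_\omega]\le\Pr\nolimits_{W-i}[\omega].\tag{1}$$
If no $\xi\in\mathbb R^W$ has $M\xi=0$ and $\xi_i=1$, then $x_i$ is a positive constant on $P$. In that case $\lambda_i=0$.

Otherwise fix such a $\xi$, and let $w'$ have law $\Pr_{W-i}$. By Fatou's lemma,
$$\mathbb E_W[\lambda_i\mathbf 1_\omega]\le\liminf_{t\downarrow0}\frac{\Pr_W[\omega,\ w_i<t]}t=\liminf_{t\downarrow0}\frac1t\int_0^te^{-z}\Pr[M(w'+ze_i)\in\mathcal B_\omega]\,dz .$$
We have $Me_i=M(e_i-\xi)$, and $e_i-\xi$ lies in $\mathbb R^{W-i}$, where $w'$ has a density. Translation is continuous in $L^1$, so the law of $w'+z(e_i-\xi)$ converges in total variation to that of $w'$ as $z\to0$. The integrand therefore tends to $\Pr_{W-i}[\omega]$, which proves (1).

Summing (1) over records gives
$$\mathbb E_W[\lambda_i]\le1,\qquad\mathbb E_W[\lambda_i\mathbf 1_{i\in S}]\le\Pr\nolimits_{W-i}[i\in S].$$
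Also $\mathbb E_W[\mu_i]=1$, and $\sqrt{\mu_i\lambda_i}\ge\mu_i\lambda_i$ by Lemma 2. The second bound of that lemma now yields
$$\mathbb E_W\sum_{i\in W}\big(\sqrt{\mu_i}-\sqrt{\lambda_i}\big)^2\le2|W|-2\,\mathbb E_W\sum_{i\in W}\mu_i\lambda_i\le2(q_W+1).$$
Since $\mu_i\le2\lambda_i+2(\sqrt{\mu_i}-\sqrt{\lambda_i})^2$, we obtain
$$\mathbb E_W[w(S)]=\mathbb E_W\sum_{i\in S\cap W}\mu_i\le2\sum_{i\in W}\Pr\nolimits_{W-i}[i\in S]+4(q_W+1).$$
The support $W$ is $\beta/(1-\beta)$ times as likely as the support $W-i$. Averaged over $W$, the last sum therefore equals $\frac\beta{1-\beta}\mathbb E|S\setminus W|$, which is at most $\frac\beta{1-\beta}s$. ∎

*Proof of Theorem 1.* Let $q$ bound the expected number of value queries. Run the algorithm on $(w,\mathcal U)$ and on $(w,\mathcal I_H)$ with the same seed and the same rank bound $(k+1)m$. Both are valid instances.

Given $w$, the first run is independent of $H$. By Lemma 1, the conditional probability that the runs ever differ is at most $2^{-m}\cdot2^{pn/101}/n\le1/n$. This event contributes at most $\mathbb E[w(\mathcal N)]/n\le1$ to the expected value of the second run.

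Lemma 3 applies to the first run with $s=2m$. Hence
$$0.95\,pkm\le p\,\mathbb E[w(OPT)]\le\frac{4\beta m}{1-\beta}+4(q+1)+1\le0.35\,pkm+4q+5 .$$
Thus $q\ge0.15\,pkm-2\ge kp^2n/700-2$. ∎

## IV. Algorithm and Analysis

This section shows that Theorem 1 is tight up to an absolute constant when $n^{-1/7}\le p\le10^{-5}/k$.

### A. Algorithm

Fix an integer $g\ge1$ with $n\ge10^5kg$. The algorithm samples about $n/(kg)$ elements and evaluates them in groups of $g$. Testing every group at every threshold would cost a logarithmic factor. To avoid this, we first divide the elements into classes $C_j$, each with a scale $\tau_j$. Optimal elements of $C_j$ with gain $O(g\tau_j)$ can be ignored, while a typical group from $C_j$ has gain only $O(g\tau_j)$. Few thresholds then remain relevant to each group.

The parameters are
$$L=\Big\lfloor\log_{16}\frac n{400kg}\Big\rfloor,\qquad\ell=L+1,\qquad K=\lceil10g\ln^2n\rceil .$$
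For a target value $V$ and each level $j=0,\dots,L$, set
$$\tau_j=V/16^j,\qquad b_j=\lceil16^j/\ell\rceil,\qquad\delta_j=b_j\tau_j,\qquad d_j=2^{j-L}n.$$
These satisfy
$$V/\ell\le\delta_j\le V,\qquad\sum_j\delta_j\le\tfrac{31}{15}V,\qquad d_j\ge3\cdot16^j,\qquad\sum_jd_j\le2n.\tag{2}$$

A *$j$-draw from $C$* returns each element of $C$ with probability $1/(|C|+d_j)$, and otherwise returns a blank. Blanks have gain zero and are omitted when sets are formed.

**Algorithm 1 (Grouped Threshold Greedy)**

1. Start from $B=\emptyset$. Repeat $\lfloor n/(40kg)\rfloor$ times: choose a uniform element of $\mathcal N$, and add it to $B$ if it lies in $A(B)$.
2. Put each element of $A(\emptyset)$ into a set $R$ independently with probability $1/2$.
3. Give the elements distinct labels of $\lceil\log_2n\rceil$ bits. Each bit position splits $R$ into two parts. Let $\Gamma$ be the sum of the values of all these parts. If $\Gamma=0$, return the better of $B$ and $\emptyset$.
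4. Run Algorithm 2 to obtain $V$, a set $I^*$ and pairs $(C_j,T_j)$.
5. Run Algorithm 3 to obtain $S$. Return the best of $B$, $I^*$ and $S$.

Algorithm 2 maintains a chain $I_0\subseteq\dots\subseteq I_L$ of independent sets. Its basic operation is a **trial at level $j$ on a set $U$**:

- Choose $t$ uniformly from $\{0,\dots,b_j-1\}$. Starting from $J=\emptyset$, repeat $t$ times: add to $J$ a $j$-draw from $U\cap A(I_j\cup J)$.
- If $f(J|I_j)\ge\delta_j$, report the *improvement* $J$.
- Otherwise let $T=I_j\cup J$ and $C=U\cap A(T)$. Make $K$ independent $j$-draws $u_1,\dots,u_K$ from $C$. If some $f(u_i|T)\ge\delta_j$, report the improvement $\{u_i\}$.
- Otherwise let $\psi(u)=\ln\big(1+f(u|T)^+/(g\tau_j)\big)$. If the average of the $\psi(u_i)$ is at most $6/g$, report the *class* $(C,T)$. If it is larger, the trial is *inconclusive*.

**Algorithm 2 (Classification)**

1. Set $V=\Gamma/n^3$, and let $I^*,I_0,\dots,I_L$ be empty.
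2. Begin a *sweep* with $U=R\setminus I_L$. For $j=L,L-1,\dots,0$, repeat trials at level $j$ on $U$ until one is conclusive.
   - On a class $(C,T)$, set $(C_j,T_j)=(C,T)$, remove $C\cup T$ from $U$, and continue with the next level.
   - On an improvement $X$, replace all of $I_j,\dots,I_L$ by $I_j\cup X$. If now $f(I_L)\ge V$, set $I^*=I_L$, double $V$ and empty the chain. In either case, begin a new sweep.
3. Stop when one sweep has produced a class at every level.

**Algorithm 3 (Selection)**

1. Independently for each $j$, create a Poisson number of *groups*, with mean $(|C_j|+d_j)/(kg^2)$. Each group $G$ is a sequence of $g$ independent $j$-draws from $C_j$, together with a uniform time stamp in $[0,1]$. Its *window* is the interval $[g\tau_j,\ f(G|T_j)]$, which may be empty.
2. Set $S=\emptyset$. Go through the integer powers of two $\theta$ that lie in some window, in decreasing order. At each $\theta$, test in time-stamp order the groups that are not yet accepted and whose windows contain $\theta$. The test of $G$ depends on $|S|$.
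   - If $|S|<g\ell$, let $Y=G\cap A(S)$. If $f(Y|S)\ge\theta$, accept $G$ and add to $S$ one element of $Y$ of largest marginal gain.
   - If $|S|\ge g\ell$, start from $Y=\emptyset$ and scan $G$, adding to $Y$ each entry that lies in $A(S\cup Y)$. If $f(Y|S)\ge\theta$, accept $G$ and add all of $Y$ to $S$.

### B. Analysis

**Theorem 2.** *Let $n\ge10^5kg$. For every normalized non-negative submodular function and every $k$-extendible system, Algorithm 1 has ratio at least $10^{-5}/(kg)$. In expectation it makes $O(n^3)$ independence queries and*
$$O\Big(\frac n{kg^2}+g\sqrt n\log^4n+g^2\log n\Big)$$
*value queries. In particular, for $n^{-1/7}\le p\le10^{-5}/k$, ratio $p$ is achievable with $O(kp^2n)$ expected value queries.*

We analyze the number of queries first. Every singleton of $R$ is an intersection of parts used in Step 3 of Algorithm 1. The inequalities after Definition 1 therefore give
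$$\max_{u\in R}f(\{u\})\le\Gamma\le n^2f(OPT).\tag{3}$$

**Lemma 4.** *Algorithm 2 makes $O(\sqrt n\log n)$ sweeps. When it stops, the set $T^*=\bigcup_jT_j$ and the classes $C_0,\dots,C_L$ partition $R$, and $C_j\cap A(T_{j+1})=\emptyset$ for $j<L$. Moreover,*
$$\sum_j\tau_j|T_j|\le4V,\qquad f(T_j)\le2V,\qquad f(T^*)\le4V,\qquad V\le2f(I^*)+f(OPT)/n.$$

*Proof.* An improvement $X$ at level $j$ satisfies $I_j\cup X\in\mathcal I$, $|X|\le b_j$ and $f(X|I_j)\ge\delta_j$. Put $I_{-1}=\emptyset$, and let $a_j$ be the number of improvements that currently make up $I_j\setminus I_{j-1}$. At the start of every sweep,
$$\sum_j\tau_j|I_j\setminus I_{j-1}|\le\sum_ja_j\delta_j\le f(I_L)<V,\tag{4}$$
and $f(I_j)\le f(I_L)$ for all $j$. By (2), $\sum_ja_j\le L$.

An improvement at level $j$ increases $a_j$ and leaves $a_0,\dots,a_{j-1}$ unchanged. The vector $(a_0,\dots,a_L)$ thus increases lexicographically. Each value of $V$ therefore has at most $\binom{2L+1}L\le4^L\le\sqrt n$ sweeps. By (3), no subset of $R$ has value above $n\Gamma$, so $V$ doubles $O(\log n)$ times.

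Since $\delta_0=V$ and $b_0=1$, we have $T_0=I_0=\emptyset$. Thus $C_0$ receives all remaining elements of $U$. The partition and disjointness statements follow from the updates of $U$.

Inequality (4) gives $\sum_j\tau_j|I_j|\le\frac{16}{15}V$. Together with $|T_j|\le|I_j|+b_j$ and (2), this proves the first bound. The second follows from $f(T_j)<f(I_j)+\delta_j$. The sets $T_j\setminus I_j$ are disjoint from each other and from $I_L$, so submodularity gives $f(T^*)\le f(I_L)+\sum_j\delta_j\le4V$. Finally, either $V$ was doubled and $f(I^*)\ge V/2$, or $V=\Gamma/n^3\le f(OPT)/n$. ∎

**Lemma 5.** *Conditional on the past, a trial is inconclusive with probability at most $1/2$.*

*Proof.* Continue the construction of $J$ for $b_j$ draws, and let $J_t$ be the set after $t$ draws. Write
$$D_t=f(J_t|I_j),\qquad Z_t=\min(D_t,2\delta_j),\qquad x_u=f(u|I_j\cup J_t).$$
If the next draw is $u$, then
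$$Z_{t+1}-Z_t\ge\mathbf 1_{D_t<\delta_j}\min(x_u^+,\delta_j)-\big(x_u^--(D_t-Z_t)\big)^+ .$$
By Claim 2, $\sum_ux_u^-\le f(I_j)+D_t$. The subtracted terms therefore sum over $u$ to at most $f(I_j)+2\delta_j\le3V$. Their expectation is at most $3V/d_j\le\tau_j$.

Sum over $t<b_j$, using $Z_0=0$ and $Z_{b_j}\le2b_j\tau_j$. For uniform $t$ and the next draw $u$, this gives
$$\mathbb E\big[\mathbf 1_{D_t<\delta_j}\min(x_u^+,\delta_j)\big]\le3\tau_j .$$
Each $u_i$ in the trial has the conditional law of that next draw. The average of the same expression over $u_1,\dots,u_K$ therefore has mean at most $3\tau_j$. In an inconclusive trial this average exceeds $6\tau_j$, because $\ln(1+z)\le z$. Markov's inequality completes the proof. ∎

By Lemmas 4 and 5, there are $O(\sqrt n\log^2n)$ trials in expectation. Each uses $O(K)$ value queries and $O(n^2)$ independence queries. Algorithm 2 thus makes $O(g\sqrt n\log^4n)$ expected value queries.

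Next consider Algorithm 3. By (3), $0\le\psi\le\ln(1+n^4)\le5\ln n$. If the true mean of $\psi$ in a trial exceeds $12/g$, the Chernoff bound shows that the trial reports a class with probability at most
$$\exp\Big(-\frac{12K/g}{8\cdot5\ln n}\Big)\le n^{-3}.$$
With probability $1-O(n^{-2})$, every final class therefore has mean $\psi$ at most $12/g$.

By submodularity, the window of $G$ contains at most $1+\sum_{u\in G}\psi(u)/\ln2$ powers of two. On the event above, a group is thus tested $O(1)$ times in expectation. The complementary event has negligible cost because $\psi\le5\ln n$. By (2), the expected number of groups is at most $3n/(kg^2)$. Finding best single elements costs $O(g^2\ell)$ further value queries, and each test uses at most $g$ independence queries. This proves the query bounds of Theorem 2.

We turn to the approximation ratio.

**Lemma 6.** *Fix $R$ and the outcome of Algorithm 2. For every independent $O\subseteq R$ with $|O|\le n/(40g)$,*
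$$\mathbb E[f(O\cup T^*\cup S)]\le kg\,\big(30\,\mathbb E[f(S)]+1200V\big).$$

*Proof.* Let $O_j=O\cap C_j$ and $\pi_j=g/d_j$. A group of level $j$ contains any given element with probability at most $\pi_j$. For $j<L$, Claim 3 and Lemma 4 give $|O_j|\le k|T_{j+1}|\le64k\cdot16^j$. Hence
$$\sum_j\pi_j|O_j|\le\frac{64}7\cdot\frac{kg16^L}n+\frac{g|O|}n\le\frac1{20}.\tag{5}$$

*Inserting one group.* The groups form a Poisson process $\Pi$. The *gain* of a group is the increase in $f(S)$ when it is accepted, and zero if it is never accepted. Let $G^0,\dots,G^L$ be fresh groups, one for each level, with a common uniform time stamp $z$. By Claim 4,
$$\mathbb E[f(S)]=\sum_j\frac{|C_j|+d_j}{kg^2}\,\mathbb E\big[\text{gain of }G^j\text{ in the run on }\Pi+G^j\big].\tag{6}$$
Until $G^j$ is accepted, the run on $\Pi+G^j$ has the same solution as the run on $\Pi$.

Fix $\Pi$ and $z$. Let $S$ be the final solution of the run on $\Pi$. For every integer power of two $\theta$, let $S^\theta$ be its solution at threshold $\theta$ and time $z$. An addition of $h$ elements at threshold $\theta'$ gains at least $h\theta'/g$, and it appears in $S^\theta$ only for $\theta\le\theta'$. Therefore
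$$\sum_\theta\theta|S^\theta|\le2gf(S),\qquad f(S^\theta)\le f(S).\tag{7}$$

Put $v_o=f(o|T^*\cup S)^+$ and $v=\sum_{o\in O}v_o$. Only elements with $v_o>0$ matter, and each of them lies in some $O_j$. Let $\theta(o)$ be the power of two in $(v_o/4,v_o/2]$.

Fix a position $a\in\{1,\dots,g\}$. For $o\in O_j$, let $G_o$ be $G^j$ with its $a$-th entry replaced by $o$. Say that $o$ *succeeds at $a$* if no other entry of $G_o$ lies in $O$, and $G_o$ gains at least $v_o/4$ in the run on $\Pi+G_o$.

The events that $G^j$ has $o$ in position $a$ and no other entry in $O$ are disjoint for different pairs $(a,o)$. The $a$-th entry equals $o$ with probability $1/(|C_j|+d_j)$, independently of the other entries. So (6) implies
$$4kg\,\mathbb E[f(S)]\ge\frac1g\sum_{a=1}^g\mathbb E\Big[\sum_{o\text{ succeeds at }a}v_o\Big].\tag{8}$$

*Bounding the failures.* Let $Y_o$ be the set that the test would form from $G_o$ at the solution $S^{\theta(o)}$. We consider five events. For each, we bound the expected total $v_o$ of the affected elements, with $\Pi$, $z$ and $a$ fixed.

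1) *Another entry of $G_o$ lies in $O$.* By (5), the loss is at most $v/20$.

2) *$\theta(o)<g\tau_j$.* Then $v_o<4g\tau_j$. By Lemma 4 and $16^L>n/(6400kg)$, the loss is at most
$$64kg\sum_{j<L}\tau_{j+1}|T_{j+1}|+4g\tau_L|O|\le(256+640)\,kgV.$$

3) *$f(G_o|T_j)<v_o/2$.* Since $f(o|T_j)\ge v_o$, this requires $f(G_o-o\,|\,T_j+o)<-f(o|T_j)/2$. By Claim 2 and Markov's inequality, the probability is at most
$$\frac{2\pi_jf(T_j+o)}{f(o|T_j)}\le2\pi_j\Big(1+\frac{f(T_j)}{v_o}\Big).$$
By (5) and $f(T_j)\le2V$, the loss is at most $v/10+V/5$.

4) *$o\notin Y_o$.* Consider the elements with $\theta(o)=\theta$. If $|S^\theta|<g\ell$, the affected ones lie outside $A(S^\theta)$, so there are at most $k|S^\theta|$ of them. Otherwise let $P_j$ be the set kept from the first $a-1$ entries of $G^j$, which does not depend on $o$. An affected $o\in O_j$ lies outside $A(S^\theta\cup P_j)$. Claim 3, with the same $Q$ for all $j$, bounds their total number by $k|S^\theta|+\ell kg\le2k|S^\theta|$. By (7), the loss over all thresholds is at most
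$$\sum_\theta4\theta\cdot2k|S^\theta|\le16kgf(S).$$

5) *$o\in Y_o$ but $f(Y_o|S^{\theta(o)})<v_o/2$.* The set $Y_o-o$ contains each element with probability at most $\pi_j$. The argument of case 3, with $S^{\theta(o)}$ in place of $T_j$, bounds the loss by $v/10+f(S)/10$.

Suppose that none of these events occurs for $o$. Then $\theta(o)$ lies in the window of $G_o$, and $G_o$ passes its test there unless it was accepted earlier. It is thus accepted at some $\theta\ge\theta(o)$. If the whole tested set is added, the gain is at least $\theta>v_o/4$. If a best single element is added, then $o\in A(S^{\theta(o)})\subseteq A(S^\theta)$ is a candidate, and the gain is at least $f(o|S^\theta)\ge v_o$. In both cases $o$ succeeds.

Subtracting the five losses in (8) gives
$$4kg\,\mathbb E[f(S)]\ge\tfrac34\mathbb E[v]-897kgV-17kg\,\mathbb E[f(S)].$$
Finally, submodularity and Lemma 4 give
$$v\ge f(O|T^*\cup S)\ge f(O\cup T^*\cup S)-4V-f(S).$$
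Hence $\frac34\mathbb E[f(O\cup T^*\cup S)]\le kg(22\,\mathbb E[f(S)]+900V)$, which implies the lemma. ∎

Let $O^*$ be a best independent set of size at most $n/(40g)$. If its value is small, the set $B$ already suffices.

**Lemma 7.** *If $f(O^*)\le f(OPT)/4$, then $\mathbb E[f(B)]\ge f(OPT)/(640kg)$.*

*Proof.* Let $s=\lfloor n/(40kg)\rfloor$, and let $B_t$ be the set after $t$ of the $s$ steps. Put $Q=OPT\cap A(B_t)$. By Claim 3, $|OPT\setminus Q|\le n/(40g)$, so $f(OPT\setminus Q)\le f(O^*)$. With Claim 2, this gives
$$\sum_{u\in A(B_t)}f(u|B_t)\ge f(Q|B_t)-f(B_t)\ge f(B_t\cup OPT)-f(O^*)-2f(B_t).$$
Each element lies in $B_t$ with probability at most $1/2$. By Claim 1, $\mathbb E[f(B_t\cup OPT)]\ge f(OPT)/2$. Thus $y_t=\mathbb E[f(B_t)]$ satisfies
$$y_{t+1}\ge(1-2/n)\,y_t+\frac{f(OPT)}{4n}.$$
It follows that $y_s\ge\frac s{4n}(1-\frac{2s}n)f(OPT)\ge f(OPT)/(640kg)$. ∎

*Proof of Theorem 2.* The query bounds were proved above. By Lemma 7, we may assume that $f(O^*)>f(OPT)/4$.

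Let $O=O^*\cap R$. Expanding $f(O)$ into marginal gains in a fixed order shows that $\mathbb E[f(O)]\ge f(O^*)/2$. Conditional on $O$, the set $(T^*\cup S)\setminus O\subseteq R\setminus O^*$ contains each element with probability at most $1/2$. Claim 1 therefore gives
$$\mathbb E[f(O\cup T^*\cup S)]\ge f(O^*)/4\ge f(OPT)/16 .$$
When $\Gamma=0$ we take $V=0$ and $T^*=S=I^*=\emptyset$. The conclusion of Lemma 6 still holds then, because $f$ vanishes on subsets of $R$.

Let $\mathrm{ALG}$ be the expected value of the output. Lemma 6 and the last bound of Lemma 4 yield
$$\frac{f(OPT)}{16}\le kg\Big(2430\,\mathrm{ALG}+\frac{1200f(OPT)}n\Big).$$
Since $1200kg/n\le1/32$, we obtain $\mathrm{ALG}\ge f(OPT)/(77760\,kg)\ge10^{-5}f(OPT)/(kg)$.

For the last statement, take $g=\lfloor10^{-5}/(kp)\rfloor\ge1$. Then $10^5kg\le1/p\le n^{1/7}$, so the algorithm applies and its ratio is at least $p$. Because $kg\le n^{1/7}$, the two additive terms in the query bound are $O(n/(kg^2))$. Finally, $n/(kg^2)=O(kp^2n)$. ∎

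## V. Conclusions

For $n^{-1/7}\le p\le10^{-5}/k$ and polynomially many independence queries, expected ratio $p$ over $k$-extendible systems costs $\Theta(kp^2n)$ value queries as $n$ grows. The answer is the same for additive, monotone and general non-negative submodular objectives. In this range, $q$ value queries buy ratio $\Theta(\sqrt{q/(kn)})$, whereas the guarantee of SDTGA is linear in $q$. At its largest sampling probability and with constant $\epsilon$, SDTGA is optimal up to its logarithmic factor.

The constants of our algorithm have not been optimized, and its role is to show that the lower bound is asymptotically tight. We do not prove a matching upper bound for $p>10^{-5}/k$. Our hard instances typically have rank of order $kpn$, and we do not determine the trade-off at a prescribed smaller rank.
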